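# Fixed-Length Strong Coordination over the Binary Erasure Channel: The Second-Order Limit for Every Finite Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes $k$ letters of an i.i.d. source and uses a binary erasure channel of capacity $C$ for $n$ steps, without feedback. Helped by abundant common randomness, the decoder must produce actions whose joint law with the source is close in total variation to an i.i.d. target. For every finite target with $I(U;V)>0$, we determine the limit of the optimal error when $(nC-kI(U;V))/\sqrt n$ converges. The limit is the value of a Gaussian variational problem that does not involve the blocklength. It reduces to an explicit one-dimensional law exactly when no posterior of the target is a mixture of two posteriors with disjoint supports. For all other targets, hybrid digital–analog codes beat that law at small errors. The second-order penalty disappears only when uncoded transmission is already exact.

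## I. Introduction

In strong coordination, separated nodes produce sequences that are statistically indistinguishable from i.i.d. samples of a prescribed law [1], [2]. With enough common randomness, a channel of capacity $C$ supports $C/I(U;V)$ coordinated letters per use in the limit of long blocks [1], [3].

Cervia, Oechtering and Skoglund asked what remains of this picture at a fixed blocklength and a fixed error. They gave an inner bound for a noisy link in [4]. Because outer bounds for noisy links are difficult, their subsequent work [5] turned to an error-free link. For that link and unlimited common randomness, the worst-case second-order cost was found in [6].

A noisy link raises a new question. The information delivered by the channel and the information demanded by the target both fluctuate on the scale $\sqrt n$. Can a code make the two fluctuations cancel? Oufkir and Berta [7] characterized the second-order behavior under non-signaling assistance, where such a cancellation is called *resonance*. They observed that their criterion is not sufficient for common randomness, and left open even the conversion of an erasure channel into a binary symmetric channel. The strong converse exponent is known [8], but it does not determine the behavior at fixed error. The same cancellation question arises for expected distortion in source–channel coding [9].

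We answer the question for the binary erasure channel and every finite target. No positivity, symmetry or genericity is assumed, and no result of [4], [5] is used.

### A. Contributions

*Inner bound.* We use a hybrid code, in the tradition of [10]–[12]. A digital message assigns groups of channel uses to individual source letters, and bits of those letters are sent uncoded. The message also gives the decoder a menu of nearby outputs, from which it chooses after seeing the erasures.

*Outer bound.* We show that no code does better. The first step is a structure theorem: near capacity, once the channel output is fixed, almost every input bit is essentially a function of a single source letter. We then account for all remaining freedom up to $o(\sqrt n)$ nats.

*Consequences.* We obtain the exact erasure-to-symmetric conversion curve in total variation. We also give necessary and sufficient conditions for the analog part to help and for resonance.

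### B. Organization of the paper

Section II gives the model and the tools, and Section III states the results. Sections IV and V prove the inner and outer bounds. Section VI derives and discusses the consequences.

## II. System model and background

### A. Notation and preliminary results

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $d_H$ is Hamming distance. The standard normal density and tail are $\varphi$ and $Q$. The letter $K$ denotes constants that may change from line to line, and $o_P$ refers to convergence in probability.

**Lemma 1 (Blowing-up [13]).** If a product measure on $k$ coordinates gives a set $\mathcal A$ mass at least $e^{-s}$, then the points at distance more than $t+\sqrt{ks/2}$ from $\mathcal A$ have mass at most $e^{-2t^2/k}$.

**Lemma 2 (Reverse hypercontractivity [14], in the form used in [15]).** Let $T$ have a product law, and obtain $T'$ by resampling each coordinate independently with probability $\beta$. For every set $\Omega$,
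$$\mathbb E\log\mathbb P(T'\in\Omega\mid T)\ge\beta^{-1}\log\mathbb P(T\in\Omega).$$

**Lemma 3 (Exponential race [16]).** Let $q,q'$ be pmfs on a finite set, and let $(E_w)$ be i.i.d. exponential variables. The minimizer of $E_w/q(w)$ has law $q$. Given that it equals $w$, it also minimizes $E_w/q'(w)$ with probability at least $(1+q(w)/q'(w))^{-1}$.

The next lemma combines a three-point test in the style of Kalai with a qualitative Friedgut–Kalai–Naor theorem [17].

**Lemma 4.** Let $u,u'$ be independent samples of a product measure. Let $\tilde u$ take each coordinate from $u$ or $u'$ by a fair coin. Suppose a $\pm1$-valued function satisfies
$$\mathbb P\{F(u)=F(u')\ne F(\tilde u)\}\le\delta .$$
Then $F$ agrees with a function of one coordinate outside a set whose probability tends to $0$ with $\delta$, uniformly in the measure and the dimension.

*Proof.* In the orthogonal decomposition $F=\sum_SF_S$, the probability above equals
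$$\tfrac14\mathbb E[1+F(u)F(u')-F(u)F(\tilde u)-F(u')F(\tilde u)]=\tfrac14\sum_{|S|\ge2}(1-2^{1-|S|})\|F_S\|_2^2 .$$
So $F$ is within $\sqrt{8\delta}$ of $F_\emptyset+\sum_jF_{\{j\}}$ in $L^2$.

Suppose that, along a sequence with $\delta\to0$, the linear terms other than the largest keep a total variance bounded below. Split the linear terms into two groups with variances bounded below. The two sums have bounded fourth moments, since $|F_{\{j\}}|\le2$. A weak limit then gives two independent nonconstant variables whose sum takes at most two values, which is impossible. Hence $F$ is close to some $F_\emptyset+F_{\{j\}}$, and therefore to its sign. ∎

### B. Point-to-point setting

The target $\bar P$ is a pmf on a finite set $\mathcal U\times\mathcal V$, with positive marginals and $I=I(U;V)>0$. We call $\Lambda_b=\bar P_{U|V=b}$ a *row*. Merging letters with equal rows passes to a sufficient statistic and does not change the optimal error, so we assume that rows are distinct. On the support of $\bar P$, put
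$$\imath(a,b)=\log\frac{\Lambda_b(a)}{\bar P_U(a)},\qquad \bar\imath(a)=\mathbb E[\imath(U,V)\mid U=a].$$

The encoder maps $U^k\sim\bar P_U^{\otimes k}$ to $X^n\in\{0,1\}^n$. Each bit is erased independently with probability $p\in(0,1)$. If $T$ is the set of received positions, the decoder sees $Y=(T,X_T)$ and outputs $V^k$. The nodes share unlimited randomness, so a code is a mixture of deterministic codes.

### C. Asymptotic case

The capacity is $C=(1-p)\log2$, and the limiting ratio $k/n$ is $r=C/I$. We write
$$\sigma_0^2=r\operatorname{Var}\bar\imath(U),\qquad \sigma_1^2=r\,\mathbb E\operatorname{Var}(\imath(U,V)\mid U),\qquad \sigma_c^2=p(1-p)\log^22 .$$

## III. Non-asymptotic case: definition and main results

**Definition 1.** $\epsilon(k,n)$ is the minimum of $\frac12\|P_{U^kV^k}-\bar P^{\otimes k}\|_1$ over all codes.

Let $\mathbf e_{ab}$ be the unit matrices on $\mathcal U\times\mathcal V$. Let $\mathcal H$ be the space of real matrices $\Delta$ supported on $\operatorname{supp}\bar P$ with $\sum_b\Delta(a,b)=0$ for every $a$. Let $\gamma$ be the centered Gaussian law on $\mathcal H$ with covariance $r\,\mathbb E\operatorname{Cov}(\mathbf e_{UV}\mid U)$. This is the fluctuation of the joint type that a code must reproduce.

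**Definition 2 (Star).** A star of size $d\ge0$ is a tuple $\tau=(\rho;\phi_1,\dots,\phi_d)$. Its *root* $\rho$ is a pmf on $\mathcal U$, and each $\phi_i:\operatorname{supp}\rho\to\{0,1\}$ is nonconstant. In the *star experiment*, we draw $a\sim\rho$ and send the bits $\phi_i(a)$ through the channel. The observation is $o=(A,\phi_A(a))$, where $A$ is the received set. The star is *admissible* if the posterior of $a$ given each $o$ is a row, denoted $\Lambda_{b(o)}$.

For an admissible star, put
$$\xi=\mathbf e_{a,b(o)}-\mathbb E[\mathbf e_{a,b(o)}\mid a]=\xi^{\rm o}+\xi^{\rm h},$$
where $\xi^{\rm o}$ is the $L^2$ projection onto sums of a function of $a$ and a function of $o$. The *hidden* part $\xi^{\rm h}$ satisfies $\mathbb E[\xi^{\rm h}\mid a]=\mathbb E[\xi^{\rm h}\mid o]=0$. Moreover,
$$\imath(a,b(o))=\log\frac{\rho(a)}{\bar P_U(a)}-\log\rho\{\phi_A=\phi_A(a)\},\tag{1}$$
so $\langle\imath,\xi^{\rm h}\rangle=0$.

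**Definition 3 (Design).** A design assigns weights $\lambda_\tau\ge0$ to the admissible stars of positive size, subject to
$$\sum_\tau\lambda_\tau d_\tau\le1,\qquad \sum_\tau\lambda_\tau\mathbb P_\tau\{b(o)=b\}\le r\bar P_V(b)\quad(b\in\mathcal V).\tag{2}$$
Its *noise* $(N^{\rm o},N^{\rm h},Z)$ is centered Gaussian with covariance $\sum_\tau\lambda_\tau\operatorname{Cov}_\tau(\xi^{\rm o},\xi^{\rm h},|A|\log2)$, with independent noise added to $Z$ so that $\operatorname{Var}Z=\sigma_c^2$. We write $N=N^{\rm o}+N^{\rm h}$.

The vector $N^{\rm h}$ is independent of $(N^{\rm o},Z)$. Stars larger than $d$ contribute $O(d^{-1/2})$ to every covariance other than $\operatorname{Var}Z$. Hence the set $\mathcal L$ of designs is compact under pointwise convergence, and the noise law is continuous on it.

**Definition 4 (Menu).** A menu is a finite list $\mathcal D=(\Delta_1,\dots,\Delta_m)$ in $\mathcal H$. Its cost is
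$$c(\mathcal D)=\inf\Big\{\langle\imath,\Delta_0\rangle+\sum_{a,\mathbf b}\omega(a,\mathbf b)\log\frac{\omega(a\mid\mathbf b)}{\bar P_U(a)}\Big\}.$$
Here $\Delta_0$ is a real matrix on $\operatorname{supp}\bar P$, and $\omega$ is a nonnegative measure on tuples $(a,b_1,\dots,b_m)$ with all $(a,b_l)\in\operatorname{supp}\bar P$. They must satisfy $\Delta_l=\Delta_0+\omega_l$ for all $l$, where $\omega_l$ is the $(a,b_l)$-marginal of $\omega$.

For continuous compactly supported $\chi:\mathcal H\to[0,1]$, define
$$\Psi_\chi(\ell)=\sup_{\lambda\in\mathcal L,\ \mathcal D}\mathbb E\Big[\mathbb 1\{c(\mathcal D)+\langle\imath,N\rangle\le\ell+Z\}\max_{\Delta\in\mathcal D}\mathbb E\big(\chi(\Delta+N)\mid N^{\rm o}\big)\Big].$$
Finally, put
$$\mathcal E_0(\ell)=\sup_\chi\Big\{\int\chi\,d\gamma-\Psi_\chi(\ell)\Big\},\qquad \mathcal E(L)=\int\mathcal E_0(L-\sigma_0z)\varphi(z)\,dz.\tag{3}$$

In both theorems, $\bar P$ is any finite target with $I>0$, $p\in(0,1)$, and $(nC-k_nI)/\sqrt n\to L\in\mathbb R$.

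**Theorem 1 (Inner bound).** $\limsup_n\epsilon(k_n,n)\le\mathcal E(L)$.

**Theorem 2 (Outer bound).** $\liminf_n\epsilon(k_n,n)\ge\mathcal E(L)$.

**Remark 1 (Closed result).** If $\mathcal E(L)=\epsilon$ has a unique solution $L_\epsilon$, the largest number of letters that can be coordinated within error $\epsilon$ is $(nC-L_\epsilon\sqrt n)/I+o(\sqrt n)$.

**Remark 2 (Common randomness).** Any rate $R_0>H(V|U)$ per source letter suffices. Sample $\lceil e^{kR_0}\rceil$ deterministic codes from an optimal mixture, and fix $H(V|U)<R'<R_0$. For each $u$, at most $e^{kR'}$ outputs have target probability at least $e^{-kR'}$. On these, the expected $L^1$ sampling error is at most $e^{k(R'-R_0)/2}$. The other outputs have vanishing target mass on average.

Say that the target *splits* if some row is a proper mixture of two rows with disjoint supports. Define the *digital law* by
$$\int_{-\infty}^{z(\ell)}\frac{\varphi(z)\,dz}{Q((\sigma_1z-\ell)/\sigma_c)}=1,\qquad \mathcal E_{\rm dig}(L)=\int Q\big(z(L-\sigma_0t)\big)\varphi(t)\,dt.\tag{4}$$

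**Corollary 1.** If the target does not split, then $\mathcal E=\mathcal E_{\rm dig}$. If it splits, then $\mathcal E(L)<\mathcal E_{\rm dig}(L)$ for all large $L$.

Call the target *uncoded* if, for some fixed integer $d$, it arises as follows. Independently of $U$, choose a random $d$-tuple of Boolean functions whose values are independent fair bits under $\bar P_U$. Send their values at $U$ through the channel. Let $V$ be the posterior of $U$ given the tuple and the output.

**Corollary 2 (Resonance).** $\mathcal E(L)=0$ for some finite $L$ if and only if the target is uncoded.

We record some elementary properties for later use.

**Lemma 5.**

1. $c(\mathcal D+\Delta)=c(\mathcal D)+\langle\imath,\Delta\rangle$.
2. $c(\mathcal D)\ge\max_l\langle\imath,\Delta_l\rangle$, with equality for singletons.
3. Moving every item of a menu by at most $\theta$ changes its cost by at most $K\theta$, where $K$ does not depend on $m$.
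4. $\Psi_\chi$ and $\mathcal E_0$ are continuous.

*Proof.* The first claim is immediate, and the second follows from nonnegativity of relative entropy.

For the third, let $\delta_l$ be the displacements and $\mathbf 1$ the indicator of $\operatorname{supp}\bar P$. The nonnegative matrices $\theta\mathbf 1+\delta_l$ have the same $a$-marginal, so they can be coupled. Add a coupling to $\omega$ and subtract $\theta\mathbf 1$ from $\Delta_0$. The $\omega$-term is convex and homogeneous, hence subadditive, so the cost rises by at most $K\theta$.

For the fourth, suppose $\sigma_1>0$ and take $\Delta^*\in\mathcal H$ with $\langle\imath,\Delta^*\rangle=1$. Then $\Psi_\chi(\ell+t)=\Psi_{\chi(\cdot+t\Delta^*)}(\ell)$. Now use uniform continuity of $\chi$ and total-variation continuity of shifts of $\gamma$. If $\sigma_1=0$, then (1) forces $\mathcal L=\{0\}$, and continuity follows from the bounded density of $Z$. ∎

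*Reduction to one source type.* Let the source be uniform on a type class with counts $n_a=k\bar P_U(a)+O(\sqrt n)$, where
$$n^{-1/2}\Big(nC-\sum_an_a\bar\imath(a)\Big)\to\ell,$$
and keep the target kernel $\bar P_{V|U}^{\otimes k}$. It suffices to prove that the optimal error $\epsilon_n$ tends to $\mathcal E_0(\ell)$ for every such sequence. Indeed, the type can be given to the decoder for free in the outer bound, and sent reliably in $\lceil\log^3n\rceil$ channel uses in the inner bound. The central limit theorem then gives (3).

From now on $U,X,V$ denote whole sequences, and
$$\Delta_n(u,v)=n^{-1/2}\Big(\sum_j\mathbf e_{u_jv_j}-\big(n_a\bar P(b|a)\big)_{a,b}\Big).$$
Test functions are set to zero outside $\mathcal H$.

## IV. Inner bound

*Outline.* Minimax reduces the problem to a test function of the joint type. We smooth that function and then realize any design and menu by a hybrid code.

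### A. Reduction to a continuous test

By the minimax theorem,
$$\epsilon_n=\max_{0\le\chi_n\le1}\Big\{\mathbb E_{\rm target}\chi_n-\max_{\rm codes}\mathbb E\chi_n\Big\}.$$
We may take $\chi_n$ to vanish off the target's support. By concavity we may also take it invariant under permutations, so it is a function of $\Delta_n$, defined on a lattice coset in $\mathcal H$.

Fix $\theta>0$ and truncate $\chi_n$ to a large ball, losing at most $\theta$. Let $\Xi$ be uniform on the matrices of $\mathcal H$ with norm at most $\theta$ and entries in $n^{-1/2}\mathbb Z$. Put $\bar\chi_n=\mathbb E\chi_n(\cdot+\Xi)$. These functions are asymptotically equicontinuous. Along a subsequence realizing $\limsup\epsilon_n$, they therefore converge uniformly to a continuous compactly supported $\chi$. The multinomial local limit theorem gives
$$\mathbb E_{\rm target}\chi_n\le\int\chi\,d\gamma+K\theta+o(1).\tag{5}$$

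### B. Fixed-length coordination scheme

Fix a menu with a nearly optimal pair $(\Delta_0,\omega)$. Fix a finitely supported design satisfying (2) strictly. Such designs are dense in $\mathcal L$.

Every source position receives one of three kinds of labels. Up to rounding, the numbers of positions with source letter $a$ are:

- $n\lambda_\tau\rho_\tau(a)$ with the star label $\tau$;
- $\sqrt n\,\omega(a,\mathbf b)$ with the tuple label $\mathbf b$;
- with the plain label $b$,
$$n_a\bar P(b|a)+\sqrt n(\Delta_0+\Xi)(a,b)-n\sum_\tau\lambda_\tau\mathbb P_\tau\{b(o)=b\}\Lambda_b(a).$$

These numbers add up to $n_a$, and the last one is of order $n$ on $\operatorname{supp}\bar P$. The matrix $\Xi$ is part of the common randomness, and rounding is done before it is added. Let $\mathcal W$ be the resulting type class of label sequences. A label sequence $w$ assigns disjoint groups $G_j$ of channel positions to its stars in a fixed order.

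*Encoder.* Run the race of Lemma 3 on pairs $(w,s)\in\mathcal W\times\{0,1\}^n$. Take $q$ uniform on the pairs for which $(u,w)$ has the prescribed counts. Send $s_i\oplus\phi_i(u_j)$ at each $i\in G_j$, and $s_i$ elsewhere.

*Decoder.* Run the same race with
$$q'(w,s)=\frac{2^{|T|-n}}{|\mathcal W|}\,\mathbb 1\Big\{s_i=x_i\text{ on }T\setminus\bigcup_jG_j\Big\}\prod_{\text{stars }j}\rho_j\{\phi_i=x_i\oplus s_i\text{ on }G_j\cap T\}.$$
This sums to one. From the winner, output $b$ at plain labels, $b(o_j)$ at stars, and the $l$th entry at tuple labels. The index $l$ is chosen below.

### C. Analysis of the distance

Let $N_n^{\rm o},N_n^{\rm h},N_n$ be $n^{-1/2}$ times the sums of $\xi^{\rm o},\xi^{\rm h},\xi$ over the stars. Let $Z_n=n^{-1/2}(|T|\log2-nC)$. Their joint law does not depend on $\Xi$ and tends to the noise law of the design.

Under a plain or star label, the empirical source law is within $O(n^{-1/2})$ of the corresponding row or root. Type counting and (1) therefore give, at the encoder's winner,
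$$n^{-1/2}\log\frac q{q'}=\langle\imath,\Delta_0+\Xi\rangle+\sum\omega\log\frac{\omega(a|\mathbf b)}{\bar P_U(a)}+\langle\imath,N_n\rangle-\ell-Z_n+o(1).$$
By Lemma 3, decoding succeeds with probability tending to one on the event
$$c(\mathcal D)+\langle\imath,N_n\rangle<\ell+Z_n-K\theta .$$

After correct decoding, the decoder knows $N_n^{\rm o}$, because it knows the observations and the source counts under each label. Its output then satisfies $\Delta_n=\Delta_l+N_n+\Xi+o(1)$, and the rounding term does not depend on $\Xi$. Choose $l$ by a continuous randomized rule that nearly maximizes $\mathbb E\chi(\Delta_l+N_n^{\rm o}+N^{\rm h})$, the expectation being over $N^{\rm h}$.

Averaging over $\Xi$ replaces $\chi_n$ by $\bar\chi_n$. After enlarging $K$, we obtain
$$\liminf_n\max_{\rm codes}\mathbb E\chi_n\ge\Psi_\chi(\ell-K\theta).$$
With (5), this gives $\limsup\epsilon_n\le\mathcal E_0(\ell-K\theta)+K\theta$. Letting $\theta\to0$ proves Theorem 1. ∎

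## V. Outer bound

It suffices to show, for each test $\chi$ and each sequence of deterministic codes $X=f(U)$, $V=g(Y)$, that
$$\limsup_n\mathbb E\chi(\Delta_n)\le\Psi_\chi(\ell).\tag{6}$$

*Outline.* Subsections A–C extract a design from an arbitrary code. Subsection D extracts a menu and bounds its cost. Subsection E shows that the choice from the menu cannot depend on the hidden noise.

Suppose (6) fails by more than $2\eta$, and pass to a subsequence. At least a fraction $\eta$ of the source sequences satisfy
$$\mathbb E[\chi(\Delta_n)\mid U=u]>\Psi_\chi(\ell)+\eta.\tag{7}$$
Replace the source by the uniform law on these sequences, and write $P$ for the resulting law. Define *success* by
$$\mathcal S=\big\{\chi(\Delta_n)>0,\ \big||T|-(1-p)n\big|\le n^{2/3}\big\}.$$
Then $P(\mathcal S\mid u)\ge\eta/2$ for large $n$. Conditioning on success thus increases probabilities by at most a bounded factor.

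Put $\nu(y)=P(T)2^{-|T|}$, $\Lambda_y=\prod_j\Lambda_{g_j(y)}$ and $h=n^{3/4}$. On $\mathcal S$,
$$\Big|\log\frac{P(u,y)}{\nu(y)\Lambda_y(u)}\Big|=\Big||T|\log2-\sum_j\imath(u_j,v_j)+O(\log n)\Big|\le h.\tag{8}$$

Below, *almost all* means all but $o_P(n)$. Assertions about channel outputs are made on the event that those outputs are successful. A parameter that varies *slowly* is chosen by a diagonal argument.

### A. Structure of a code near capacity

A *placed star* is a star whose functions are indexed by a set $G\subset[n]$ of channel positions.

**Theorem 3.** Under (8), one can associate with each $y$ placed stars $\alpha_j(y)$, $j\in[k]$, with roots $\Lambda_{g_j(y)}$ and disjoint position sets $G_j(y)$, and a constant bit for each remaining position. Let $\hat x^y(u)$ equal $\phi_i(u_j)$ at $i\in G_j(y)$ and the constant elsewhere. Then:

(a) $d_H(X,\hat x^Y(U))=o_P(n)$ on $\mathcal S$.

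(b) Uniformly in $y$ and $J\subset[k]$,
$$\sum_{j\in J}|G_j(y)|\le Kn\,\psi(|J|/n)+o(n),$$
where $\psi$ is continuous and nondecreasing with $\psi(0)=0$.

*Proof.* Choose $\psi$ so that a Hamming ball of radius $tn$ in $\mathcal U^k$ has at most $p^{-n\psi(t)}$ points. Put $\varrho=n^{9/10}$.

*Step 1: continuity.* If $w$ is consistent with $Y$, then every position where $f(w)$ and $f(U)$ differ is erased. A union bound shows that, outside probability $(k+1)p^h$, all such $w$ satisfy
$$d_H(f(U),f(w))\le n\psi(d_H(U,w)/n)+h.\tag{9}$$
Let $\mathcal A_y$ consist of the $u$ for which $(u,y)\in\mathcal S$ and (9) holds.

*Step 2: two posterior samples.* Draw $U'$ from $P(\cdot\mid Y)$, and mix $U,U'$ by fair coins to obtain $\tilde U$. Given $(U,U')$, the set $T$ avoids the positions where their codewords differ. On the other positions, its law is the product law reweighted by
$$1/P\{w:f(w)_T=f(U)_T\},$$
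which is increasing in $T$. Under a product law, increasing and decreasing functions are negatively correlated (Harris's inequality). So any given $s$ positions where the codewords agree are all erased with probability at most $p^s$.

Call the triple $(U,U',\text{coins})$ *bad* if some $w$ consistent with $Y$ and within distance $2\varrho$ of $\tilde U$ satisfies
$$\#\{i:f_i(U)=f_i(U')\ne f_i(w)\}>n\psi(2\varrho/n)+12h/\log(1/p).$$
All these positions must be erased, so the probability of a bad triple is at most $e^{-12h}$.

By (8) and Markov's inequality, outside a vanishing probability every successful output $y$ satisfies
$$\Lambda_y(\mathcal A_y)\ge e^{-2h},\qquad P(y)\le e^{2h}\nu(y),\qquad P(\text{bad}\mid y)\le e^{-11h}.$$
Give all other outputs stars of size zero, and fix such a $y$. On $\mathcal A_y$ we have $P(u\mid y)\ge e^{-3h}\Lambda_y(u)$. Under the product of $\Lambda_y$, $\Lambda_y$ and the coins, the triples with $u,u'\in\mathcal A_y$ that are not bad therefore have mass at least $e^{-4h}-e^{-5h}$.

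*Step 3: one-coordinate functions.* Let $\bar x(u)$ be the codeword of a nearest point of $\mathcal A_y$. By Lemma 1, with probability tending to one a product triple is within $\varrho$ of one of the triples just counted, and $u,u',\tilde u$ are each within $\varrho$ of $\mathcal A_y$. Together with (9), this gives
$$\sum_i\mathbb P\{\bar x_i(u)=\bar x_i(u')\ne\bar x_i(\tilde u)\}=o(n).$$
By Lemma 4, there are functions $\hat x_i^y$, each of at most one coordinate, with $\mathbb E_{\Lambda_y}d_H(\bar x,\hat x^y)=o(n)$, uniformly in $y$. The nonconstant ones define the stars.

*Step 4: conclusion.* Resample the coordinates in $J$. In expectation this changes $\hat x^y$ in at least $K^{-1}\sum_{j\in J}|G_j(y)|$ positions. By (9), it changes $\bar x$ in at most $n\psi((|J|+2\varrho)/n)+o(n)$ positions. This proves (b).

The points within $\varrho$ of $\mathcal A_y$ at which $d_H(\bar x,\hat x^y)=o(n)$ have $\Lambda_y$-mass at least $1/2$. Their $\varrho$-neighborhood misses mass at most $e^{-n^{4/5}/K}$. By (9) and (b), every $u\in\mathcal A_y$ in this neighborhood satisfies $d_H(f(u),\hat x^y(u))=o(n)$. Since $h=o(n^{4/5})$, (8) gives (a). ∎

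### B. The stars can be chosen before the erasures

Let $\alpha$ be a placed star at index $j$. Its *reduction* $\alpha|T$ is obtained by conditioning the root on $\phi_i=\phi_i(U_j)$ for all $i\in G\cap T$, and deleting the functions that become constant. If $T$ misses $G$, nothing changes. Otherwise the support of the root shrinks strictly.

**Lemma 6.** Let $Y,Y'$ be conditionally independent outputs given $U$. For almost all $j$,
$$\alpha_j(Y)|T'=\alpha_j(Y')|T.$$

*Proof.* The vectors $X\oplus\hat x^Y(U)$ and $X\oplus\hat x^{Y'}(U)$ have weight $o_P(n)$. We may therefore confine them to a set of size $e^{o(n)}$. Let $O$ consist of $Y,Y'$ and these two vectors. It determines both families of reductions.

Conditioning $\Lambda_y$ on $\hat x^y_{T'}$ gives the product of the reduced roots. Also, (8) gives $P(u,y,T')\le e^h\nu(y)P(T')\Lambda_y(u)$. Summing over the two vectors shows the following: an event that has exponentially small probability under the reduced product, uniformly in $O$, has vanishing probability. The same holds with $Y$ and $Y'$ exchanged.

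By Hoeffding's inequality, any sum $\sum_jF_j(U_j)$ with bounded $O$-measurable $F_j$ is thus within $o_P(n)$ of its mean under both products. Take $F_j$ to be the sign of the difference of the two reduced roots. There are only finitely many possible roots, so they agree for almost all $j$.

If $\hat x_i^Y$ and $\hat x_i^{Y'}$ are not almost surely equal under the first product, they differ with probability bounded below. Restrict to positions that lie in no star larger than $d$. The number of disagreements then has bounded differences and concentrates exponentially. Its actual value is $o_P(n)$, so there are only $o_P(n)$ such positions. Let $d\to\infty$ and use Theorem 3(b). ∎

We repeatedly use the following consequence of Chebyshev's inequality. Suppose $O(n)$ subsets of $[n]$ have sizes at most $s$, and each position lies in boundedly many of them. Then an independent received set misses at least a fraction $p^s$ of the subsets, up to $o_P(n)$.

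**Lemma 7.** There are disjoint placed stars $\alpha_j^*(U)$, depending only on $U$, such that $\alpha_j(Y)=\alpha_j^*(U)|T$ for almost all $j$. Moreover, $X_i=\phi_i(U_j)$ at almost all positions of these stars.

*Proof.* Draw $Y^1,\dots,Y^m,Y,Y''$ independently from $P(\cdot\mid U,\mathcal S)$. Among $\alpha_j(Y^1),\dots,\alpha_j(Y^m)$, let $\alpha_j^*=\alpha_j(Y^l)$ have a root with largest support. Call its position set $G_j^*$. Apart from the exceptions in Lemma 6, if $T''$ misses $G_j^*$, then
$$\alpha_j^*=\alpha_j(Y'')|T^l,\tag{10}$$
and in particular $G_j^*\subset G_j(Y'')$.

The stars of $Y''$ are disjoint. So, with the same exceptions, $T''$ cannot miss two overlapping sets $G_j^*,G_{j'}^*$. The Chebyshev bound and Theorem 3(b) show that only $o_P(n)$ positions are covered twice. Give size zero to the stars that contain them.

At most $2n/d$ indices now have $G_j^*$ or $G_j(Y)$ larger than $d$. Among the other indices with $\alpha_j(Y)\ne\alpha_j^*|T$, the set $T''$ misses $G_j^*\cup G_j(Y)$ for at least a fraction $p^{2d}$, up to $o_P(n)$.

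At almost all such indices, (10) holds and $\alpha_j(Y)=\alpha_j(Y'')|T$. Hence $\alpha_j(Y'')\ne\alpha_j^*$, and its root has strictly larger support than those of all $m$ references. By exchangeability, the expected number of indices with this property is at most $k/(m+1)$. The expected number of exceptions is therefore at most
$$2n/d+p^{-2d}k/(m+1)+o(n).$$

Let $m\to\infty$ and then $d\to\infty$, slowly with $n$. The assertion about $X$ follows from Theorem 3(a). Finally, for each $u$, fix references that do at least as well as the average. ∎

### C. A label for the code

**Lemma 8.** There is a variable $M$, with $(U,M)$ independent of $T$, that determines disjoint admissible stars $\alpha_j$ and pmfs $\tilde\rho_j$. Write $G_j$ and $\rho_j$ for the position sets and roots. The sizes are at most $d_n$, where $d_n\to\infty$ slowly, and the following hold.

1. On success, $\alpha_j(Y)=\alpha_j|T$ for almost all $j$. The sets $G_j\cup G_j(Y)$ of the exceptional indices cover $o_P(n)$ positions.
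2. $U_j\in\operatorname{supp}\rho_j$ whenever $G_j\ne\emptyset$. The output $Y$ is a function of $M$, the star observations $o_j$, and the erasures outside the stars.
3. $D(P_{U|M}\|\prod_j\tilde\rho_j\mid P_M)=o(n)$ and $\mathbb E\sum_j\|\tilde\rho_j-\rho_j\|_1=o(n)$.
4. Let $n\lambda_\tau^{(n)}$ count the stars of type $\tau$. Among them, $n\lambda_\tau^{(n)}\rho_\tau(a)+o_P(n)$ have source letter $a$. Every weak limit of $\lambda^{(n)}$ lies in $\mathcal L$ almost surely.

*Proof.* Let $\mu=P(\cdot\mid\mathcal S)$.

*Step 1: the decoder can learn the stars with little help.* Add each position to $T$ with probability $\delta$, obtaining $T^+$. Draw $T^1,\dots,T^m$ independently from the unconditioned law of $T$ given $T^+$. Let $O$ contain $Y$, these sets, $X_{T^+}$, and flags showing which $T^l$ are successful. Then $I_\mu(U;O\mid Y)\le(\delta n+m)\log2$.

From $O$, choose for each $j$ a star with largest root support among the flagged outputs. By Lemma 7, with $o_P(n)$ exceptions this recovers $\alpha_j^*(U)$ whenever some flagged $T^l$ misses its position set.

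Since $P\{\mathcal S,\ P(\mathcal S\mid U,T^+)\le t\}\le t$, the number of flagged outputs tends to infinity in probability with $m$. Given $T^+$, each $T^l$ misses each star of size at most $d$ with probability at least $(\delta p)^d$, independently. Apply Chebyshev's inequality to each of the $2^m$ possible flag sets. Letting $m\to\infty$ and then $\delta\to0$ slowly, we find that $O$ determines almost all stars. By (8),
$$D(\mu_{U|O}\|\Lambda_Y\mid\mu_O)=o(n).\tag{11}$$

*Step 2: forget everything except the stars.* Run the stationary reversible chain $U^0\to O^0\to U^1\to\dots\to U^t$ using the two conditionals of $\mu$. For fixed $t$, Step 1 shows that all the $\alpha_j^*(U^s)$ agree for almost all $j$.

Compare it with an ideal chain that uses the stars $\alpha_j^*(U^0)$ and independent erasures. The ideal chain draws each new letter from the reduced root with probability $1-\zeta$, and uniformly otherwise. If the current letter is outside the root's support, it uses the root in place of the reduction.

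By (11), Lemma 7 and $P(\mathcal S\mid u)\ge\eta/2$, the relative entropy between the two path laws of erasures and source sequences is at most
$$tk\log\frac1{1-\zeta}+o(n).$$
Given $U^0$, the ideal final law is a product $\prod_j\tilde\rho_j$. Without the uniform draws, a coordinate with star size at most $d$ regenerates from its stationary law $\rho_j$ with probability at least $p^d$ per step. Hence
$$\|\tilde\rho_j-\rho_j\|_1\le2(1-p^d)^t+2t\zeta .$$

Let $t\to\infty$ and $t\zeta\to0$ slowly, and take $U=U^t$ and $M=U^0$. This gives property 3 for the source law $\mu_U$. Keeping the kernel from $U$ to $M$, it also holds for $P_U$, because $P_U\le K\mu_U$.

*Step 3: cleaning.* Property 3 and Hoeffding's inequality give the frequencies in property 4. Thus the letters and erasures of each fixed star type follow its star experiment. An inadmissible type of positive density would produce linearly many reduced roots that are not rows, contrary to Lemma 7. On success, the type of $V$ tends to $\bar P_V$, which gives (2) in the limit.

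Give size zero to the stars that are inadmissible, are larger than $d_n$, or have $U_j\notin\operatorname{supp}\rho_j$. There are $o_P(n)$ of them, and we record their indices in $M$. For $d_n$ growing slowly enough, Theorem 3(b) gives property 1.

At almost all positions in the remaining stars, $X_i=\phi_i(U_j)$. At almost all other positions, $X_i=f_i(U^0)$. To see the latter, apply Theorem 3(a) at each step of the chain: the codeword changes almost only inside the stars of the current output, and those lie almost entirely inside $\bigcup_jG_j$.

Record the exceptional positions in $M$ as well. Property 2 now holds. Both additions have entropy $o(n)$, so property 3 is preserved. ∎

### D. The cost of the menu

Define $N_n^{\rm o},N_n^{\rm h},N_n,Z_n$ from these stars as in Section IV, and put
$$R=\Delta_n-N_n .$$
Call a position *bad for $T$* if it is covered by the exceptional sets in Lemma 8(1), or if $X_i\ne\hat x_i^Y(U)$. Choose $\eta_n\to0$, with $\eta_n\ge1/n$, so that outside vanishing probability a successful $T$ has at most $\eta_nn$ bad positions. Call such successful sets *good*.

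Fix $\theta>0$. On success, $R$ is bounded in probability. Partition a large ball into $m$ cells of diameter at most $\theta$. Given $(U,M)$, keep a cell if
$$\Omega=\{T\text{ good}:R\text{ lies in the cell}\}$$
has probability at least $\theta/m$. Let $\mathcal D$ consist of fixed representatives of the kept cells. Outside probability $2\theta+o(1)$, success implies that $\mathcal D$ is nonempty and $R$ is within $\theta$ of it.

**Lemma 9.** On success, when $\mathcal D$ is nonempty,
$$c(\mathcal D)+\langle\imath,N_n\rangle\le\ell+Z_n+K\theta+o_P(1).$$

*Proof.* List the kept sets as $\Omega_1,\dots,\Omega_m$, with repetitions if necessary. Put $K_n=\sqrt{\log(1/\eta_n)}$ and $\beta=K_n/\sqrt n$. Consider the following randomized guess of $U$ from $y$ alone, and call its law $\Gamma(\cdot\mid y)$.

1. Independently for each $l$, choose a set $B_l$ by including each position with probability $\beta$. Resample the erasures on $B_l$, obtaining $T^l$. Put $B=\bigcup_lB_l$, $T^0=T$ and $y^0=y$.
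2. Guess $U_j$ from $\Lambda_{V_j}$ whenever $G_j(y)$ meets $B$. This gives $\hat x^y(U)$ on $B$.
3. Guess the errors of these bits, uniformly among the subsets of $B$ of size at most $\sqrt n/K_n$. This gives all the outputs $y^l$.
4. Let $J$ contain the indices $j$ for which some $G_j(y^l)$, $0\le l\le m$, meets $B$. Let $v^l$ equal $V$ on $J$ and $g(y^l)$ elsewhere.
5. Where $v_j^1=\dots=v_j^m=b$, guess any remaining letter from $\Lambda_b$. On the other indices, guess the joint counts of $(U_j,v_j^1,\dots,v_j^m)$ uniformly, and then draw letters from the resulting conditional frequencies.

By Lemma 2 and Markov's inequality, the conditional probability that $T^l\in\Omega_l$ for all $l$ is at least $e^{-o_P(\sqrt n)}$.

Given $(U,M)$, the set $B$ is independent of each $T^l$ taken separately. So the probability that $T^l$ is good and $B$ contains more than $\sqrt n/K_n$ of its bad positions is at most
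$$(em\eta_nK_n^2)^{\sqrt n/K_n}.$$
This is smaller than $e^{-s\sqrt n}$ for every fixed $s$, once $n$ is large. The same is true of $\mathbb P\{|B|>2mK_n\sqrt n\}$. By Markov's inequality we may exclude these events and keep conditional probability $e^{-o_P(\sqrt n)}$. Step 3 and the guess of the counts then cost only a factor $e^{-o(\sqrt n)}$.

For these choices, we claim that
$$\Delta_n(U,v^l)=R(T^l)+N_n(T)+o(1).\tag{12}$$
Consider an index $j$ that is exceptional for none of $T^0,\dots,T^m$. If the roots of $\alpha_j|T$ and $\alpha_j|T^l$ differ, some position in $B$ carries a function that is nonconstant in one of them. Hence $j\in J$, and Step 4 undoes exactly the change in its contribution to $N_n$. Any other index that contributes to a discrepancy has a star meeting $B$ in a bad position. There are $o(\sqrt n)$ such indices, which proves (12).

The constant tuples in Step 5 define a matrix $\Delta_0$, and the others define a measure $\omega$, as in Definition 4. Using (12) and Lemma 5,
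$$\log\frac{\Gamma(U\mid Y)}{\bar P_U^{\otimes k}(U)}\ge\sum_an_a\bar\imath(a)+\sqrt n\,\big[c(\mathcal D)+\langle\imath,N_n\rangle-K\theta-o_P(1)\big].$$
On the other hand, $\mathbb E[\Gamma(U\mid Y)\nu(Y)/P(U,Y)]\le1$. So the left side is at most $|T|\log2+O(\log n)$ with probability tending to one. ∎

### E. The hidden noise cannot be used

Add to $M$ the menu and the counts of the pairs (star type, source letter). Also add the source letters on an independent random set whose density tends to zero slowly. These additions carry $o(n)$ information about $U$, so Lemma 8 remains valid.

Now $N_n^{\rm o}$ and $Z_n$ are functions of $(Y,M)$. Furthermore, $\sqrt nR$ equals a function of the counts plus
$$\sum_j(\mathbf e_{U_jV_j}-\mathbf e_{U_j,b(o_j)}).$$
On success this sum has $o_P(n)$ nonzero terms. The random sample therefore estimates it to within $o_P(\sqrt n)$. Let $\hat\Delta(Y,M)$ be a menu item nearest to the resulting estimate of $R$, replacing an empty menu by $\{0\}$. Outside probability $2\theta+o(1)$, success implies
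$$\|\Delta_n-\hat\Delta-N_n\|\le\theta+o(1).\tag{13}$$

The next lemma is close in spirit to communication lower bounds for estimating correlations [18], [19].

**Lemma 10.** In every subsequential weak limit of $(\lambda^{(n)},\mathcal D,\hat\Delta,N_n^{\rm o},N_n^{\rm h},Z_n)$, the following holds conditionally on $(\lambda,\mathcal D)$. The last three variables have the noise law of $\lambda$, and $N^{\rm h}$ is independent of $(\hat\Delta,N^{\rm o},Z)$.

*Proof.* The first claim is the central limit theorem given $(U,M)$, together with Lemma 8(4).

For the second, fix $t\in\mathcal H$ and $d$. Let $z_j=\langle t,\xi_j^{\rm h}\rangle$ for stars of size at most $d$, and $z_j=0$ otherwise. The omitted part of $\langle t,N_n^{\rm h}\rangle$ has variance $O(1/d)$.

Fix an interval $B\subset[k]$. Let $M'$ contain $M$, $U_{B^c}$ and the erasures outside the stars of $B$. We first show that, uniformly over functions $|F|\le1$ of $(M',o_B)$,
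$$\mathbb E\Big[F\sum_{j\in B}z_j\Big]=o(\sqrt n).\tag{14}$$
All indices in this argument range over $B$. Let $\pi_j$ be the law of $U_j$ given $(M',o_{<j},U_{>j})$.

Start from the conditional relative entropy of $U_B$ with respect to $\prod\tilde\rho_j$, which is $o(n)$. Replace $U_j$ by $o_j$ in both laws, one index at a time, extending the functions $\phi_i$ arbitrarily to $\mathcal U$. A star is wholly erased with probability $p^{|G_j|}$, so step $j$ lowers the relative entropy by at least $\mathbb E[p^{|G_j|}D(\pi_j\|\tilde\rho_j)]$. Pinsker's inequality and Lemma 8(3) give
$$\mathbb E\sum_{j:\,|G_j|\le d}\|\pi_j-\rho_j\|_1^2=o(n).\tag{15}$$

Let $F_j$ be $F$ averaged over the erasures of the later stars. It depends only on $(M',o_{\le j},U_{>j})$. Let $s_j^2(a)$ be its variance over $o_j$ when $U_j=a$. Orthogonality of martingale increments gives
$$\sum_j\mathbb E\sum_a\pi_j(a)s_j^2(a)\le1.\tag{16}$$

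If $U_j$ had law $\rho_j$, the conditional mean of $F_jz_j$ would vanish, because $\mathbb E[\xi^{\rm h}\mid o]=0$. Since also $\mathbb E[\xi^{\rm h}\mid a]=0$, its actual conditional mean is bounded in absolute value by
$$K\|\pi_j-\rho_j\|_1\Big(\sum_a\pi_j(a)s_j^2(a)\Big)^{1/2}.$$
Indeed, if $\pi_j\ge\rho_j/2$, subtract the vanishing mean. Otherwise $\|\pi_j-\rho_j\|_1$ is bounded below, and Cauchy–Schwarz applies directly. Summing over $j$ and using (15) and (16) proves (14).

Now split $[k]$ into $s$ nearly equal intervals. Put $S_B=n^{-1/2}\sum_{j\in B}z_j$ and $S=\sum_BS_B$. For a bounded function $H$ with two bounded derivatives,
$$SH(S)=\sum_BS_BH(S-S_B)+H'(S)\sum_BS_B^2+O\Big(\sum_B|S_B|^3\Big).$$
Multiply by any bounded function $\Phi(Y,M)$ and take expectations. The first sum contributes $o(1)$ by (14). The last term, and the difference $\sum_BS_B^2-\operatorname{Var}(S\mid U,M)$, are $O(s^{-1/2})$ in $L^1$. Letting $s\to\infty$ after $n$, we obtain
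$$\mathbb E\big[\Phi\cdot\big(SH(S)-\operatorname{Var}(S\mid U,M)H'(S)\big)\big]\to0 .$$

Let $d\to\infty$. By Stein's characterization of the normal law, $\langle t,N^{\rm h}\rangle$ is centered Gaussian conditionally on all the other limit variables, with the variance prescribed by $\lambda$. This holds for every $t$. ∎

### F. Proof of the rate constraint

Combine (13) with Lemmas 9 and 10, and apply the portmanteau theorem to the closed cost constraint. This gives
$$\limsup_n\mathbb E\chi(\Delta_n)\le\Psi_\chi(\ell+K\theta)+2\theta+\sup_{\|x-x'\|\le2\theta}|\chi(x)-\chi(x')|.$$
As $\theta\to0$, the right side tends to $\Psi_\chi(\ell)$. This contradicts (7) and proves Theorem 2. ∎

## VI. Discussion on the result

### A. Comparison with fixed-length source–channel coding

Put $\sigma^2=\sigma_0^2+\sigma_1^2+\sigma_c^2$.

*Proof of Corollary 1.* An admissible star of positive size exists exactly when the target splits. Without a split, $N=0$, and Lemma 5 gives
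$$\Psi_\chi(\ell)=\sup_\Delta\chi(\Delta)\,Q\big((\langle\imath,\Delta\rangle-\ell)/\sigma_c\big).$$
Write $G(z)=Q((\sigma_1z-\ell)/\sigma_c)$. Optimizing $\chi$ subject to $\Psi_\chi(\ell)\le t$ yields
$$\mathcal E_0(\ell)=\max_{0\le t\le1}\Big\{\int\min\{1,t/G\}\,\varphi-t\Big\}.$$
The objective is concave. Its maximum is attained at $t=G(z(\ell))$ and equals $Q(z(\ell))$, which proves (4). Evaluating the same expression at $t=1/2$ shows that, for every target,
$$\mathcal E_{\rm dig}(L)\ge\tfrac12Q(L/\sigma).\tag{17}$$

Now take any design. Choose a star $\tau$ with probability $\lambda_\tau/r$, and use the remaining probability for stars of size zero that fill the slack in (2). Running the chosen star experiment produces $\bar P$. By the law of total covariance, $\gamma$ is the law of $\bar\Delta+N$ for an independent Gaussian $\bar\Delta$.

Use the random singleton menu $\{\bar\Delta\}$. Then $\mathcal E_0(\ell)$ is at most the probability that the cost constraint fails. For $L>0$, this gives
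$$\mathcal E(L)\le Q\Big(L\big/\sqrt{\sigma^2-2\kappa}\Big),\qquad\kappa=\operatorname{Cov}(\langle\imath,N\rangle,Z),\tag{18}$$
where the right side is zero if the variance vanishes. A split provides an admissible star of size one. Any small weight on it is feasible and gives $\kappa>0$ by (1). Comparing (17) and (18) finishes the proof. ∎

For the excess-distortion probability, the source and channel dispersions add [20], [21]. By (17) and (18), coordination without a split behaves similarly, with an error between $\frac12Q(L/\sigma)$ and $Q(L/\sigma)$. With a split, additivity fails.

*Binary symmetric target.* For a uniform bit sent through a BSC with crossover $q\in(0,1/2)$, there is no split. Here $\sigma_0=0$ and
$$\sigma_1^2=rq(1-q)\log^2\frac{1-q}q .$$
A shared uniform mask makes the error the same for every input sequence. So (4) is also the worst-case curve, which answers the question left open in [7] for total variation. When $\sigma_1=\sigma_c$, the integral in (4) at $\ell=0$ equals $-\log Q(z(0))$. The error at the capacity ratio is then exactly $1/e$.

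*Erasure target.* Let $p=1/2$, and let the target erase a uniform bit with probability $1/4$. In squared bits, $\sigma^2=27/72$. Give weight $1/9$ to the star that sends the bit once, and $4/9$ to the star that sends it twice. This design satisfies (2) and has $\kappa=5/36$. The variance in (18) falls to $7/72$.

### B. When the trade-off between error and rate disappears

*Proof of Corollary 2.* An uncoded target has $I=dC$ and is synthesized exactly when $n\ge dk$.

Conversely, suppose $\mathcal E(L)=0$, so that $\mathcal E_0(\ell)=0$ for some $\ell$. By Corollary 1 the target splits, and hence $\sigma_1>0$. The tests used below are lower semicontinuous, and are allowed by monotone approximation. Put
$$s^2=\min_{\lambda\in\mathcal L}\operatorname{Var}(Z-\langle\imath,N\rangle).$$

Suppose $s>0$. Choose $t>\max\{\sigma_1,-\ell\}$, put $\theta=Q((\ell+t)/s)$, and take
$$\chi=1-\theta+\theta\,\mathbb 1\{\langle\imath,\Delta\rangle>0\}.$$
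A menu of cost at least $-t$ violates the constraint with probability at least $\theta$. A cheaper menu gives a positive value of $\langle\imath,\Delta+N\rangle$ with probability at most $Q(1)<1/4$. Hence $\Psi_\chi(\ell)\le1-3\theta/4$, while $\int\chi\,d\gamma=1-\theta/2$. This is a contradiction.

So some design has $Z=\langle\imath,N\rangle$ almost surely. It must satisfy $\sum\lambda_\tau d_\tau=1$. By (1), each of its stars satisfies $\rho\{\phi_A=\phi_A(a)\}=2^{-|A|}$, so its bits are independent and fair.

In the mixture of star experiments constructed above, the random size $d$ has mean $1/r$, and
$$I=\mathbb E\,D(\rho\|\bar P_U)+C\,\mathbb Ed=\mathbb E\,D(\rho\|\bar P_U)+I .$$
Thus every root equals $\bar P_U$. It follows that $\sigma_1^2=\sigma_c^2+rC^2\operatorname{Var}d$.

If $d$ is not constant, the test $\mathbb 1\{\langle\imath,\Delta\rangle>t\}$ gives
$$\mathcal E_0(\ell)\ge Q(t/\sigma_1)-Q((t-\ell)/\sigma_c)>0$$
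for large $t$. Hence $d$ is constant, and the target is uncoded. ∎

Corollary 2 is a second-order counterpart of the matching conditions for uncoded transmission [22]. Over this channel, block coding removes the $\sqrt n$ penalty only when a letter-by-letter scheme already does so.

The results have three limitations. For targets that split, (3) is variational and we have no closed form in general. The proof of Theorem 3 uses the monotonicity of erasures and the binary input alphabet, so other channels are not covered. Common randomness at rates at most $H(V|U)$ is not treated.
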